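# Optimal conversion from Rényi Differential Privacy beyond hypothesis testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We identify the measures of privacy loss for which Bernoulli mechanisms are the worst case under a Rényi Differential Privacy (RDP) profile. Riess et al. (2026) proved that they are the worst case for the errors of a binary test, and that the optimal conversion to $f$-DP is the best single-order conversion. We extend this to every divergence whose generator $F$ has $F''(e^u)$ log-concave: Bernoulli mechanisms are extremal for every profile, and one order suffices for a finite exact profile. For smooth positive $F''$, log-concavity is also necessary if Bernoulli mechanisms are to be extremal under every prior. This yields optimal conversions to mutual information, to the privacy profile after composition with a Gaussian mechanism, and to subsampled RDP at orders up to two. It also shows that every exact RDP profile belongs to a mechanism that outputs one bit, so the conversion to $f$-DP is invertible. We determine its domain and its range.

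## 1 Introduction

An RDP profile (Mironov, 2017) imposes a continuum of constraints on a mechanism. Its consequences for hypothesis testing are nevertheless simple. Building on Balle et al. (2020) and Asoodeh et al. (2021), and settling a conjecture of Zhu et al. (2022), Riess et al. (2026) showed that the best $f$-DP guarantee implied by a profile is the supremum of the single-order guarantees, with Bernoulli mechanisms as witnesses. Chen et al. (2026) used a Bernoulli reduction to find the sharp conversion from zero-concentrated DP to Gaussian DP (GDP).

These reductions work because a test has two outcomes. Passing to its outcome preserves its errors and cannot increase a Rényi divergence. The argument fails when the adversary reports a probability or later receives more information. It also fails for Rényi divergence itself, which is not determined by post-processings with any fixed number of outcomes (Balle et al., 2020).

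In this work, we ask whether the Bernoulli witnesses survive when the argument that produced them does not. The joint-range theorem of Harremoës and Vajda (2011) handles one divergence constraint using *mixtures* of Bernoulli pairs. We seek one Bernoulli pair that meets all the constraints of a profile at once.

Our main contribution is that the answer is governed by log-concavity (Theorem 4.5 and Proposition 4.6). Each divergence has a weight on the privacy-loss axis. Tests have point masses as weights and Rényi divergences have exponential weights, and the Bernoulli witnesses survive for every log-concave weight. One consequence is an optimal accountant for an RDP mechanism followed by a GDP mechanism. It strictly improves on adding the profiles and then converting. Except for the profile of Randomized Response, it also strictly improves on converting first.

A second consequence is a description of the functions that are RDP profiles. Such descriptions are known for trade-off functions (Dong et al., 2022) and privacy profiles (Zhu et al., 2022). For RDP, Riess et al. remark that the criterion is convexity of $(\tau-1)\rho(\tau)$. Their theorems do not use this remark. We show that the condition is neither sufficient nor, on $[1/2,\infty)$, necessary, and we give the correct one.

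Our comparisons use the sign-change method of Karlin and Novikoff (1963). The tangent pairs of Section 4 are analogues of principal representations in moment theory (Karlin and Studden, 1966), and Section 5 follows the idea of generalized convexity (Beckenbach, 1937). We prove the versions that we need.

## 2 Preliminaries

### 2.1 Divergences via Weights

For distributions $P,Q$ with densities $p,q$, and for $t>0$, let
$$E_t(P\|Q)=\int(p-tq)_+,\qquad w_{P,Q}(t)=E_t(P\|Q)-(1-t)_+\ge0 .$$
The function $t\mapsto E_t$ is convex, and $w_{Q,P}(t)=t\,w_{P,Q}(1/t)$. We write $w$ when the pair is clear.

A *weight* is a locally finite measure $\nu$ on $(0,\infty)$. Put
$$I_\nu(P,Q)=\int w_{P,Q}\,d\nu .$$
By the standard integral representation (Liese and Vajda, 2006; Reid and Williamson, 2011), this is the divergence $\int qF(p/q)$ with $F(1)=0$ and $F''=\nu$. It is jointly convex and does not increase under post-processing. Reductions in Bayes risk have this form, and changing the prior dilates $\nu$ by a map $t\mapsto ct$, up to a constant factor.

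**Definition 2.1 (Log-Concave Weight).** A weight is *log-concave* if it is a multiple of a point mass, or has a density $v$ such that $u\mapsto\log v(e^u)\in[-\infty,\infty)$ is concave.

The following weights are log-concave. Here $\pi\in(0,1)$ is the prior probability of $P$.

| Quantity | Weight, up to a constant |
|---|---|
| $\delta$ in $(\varepsilon,\delta)$-DP | point mass at $e^\varepsilon$ |
| Power divergence of order $\tau\in\mathbb R$ | $t^{\tau-2}$ |
| Mutual information | $t^{-1}(1-\pi+\pi t)^{-1}$ |
| Reduction in Brier risk | $(1-\pi+\pi t)^{-3}$ |

Write $\Lambda_\tau=\int w(t)\,t^{\tau-2}dt$. For $\tau>0$, the Rényi divergence $D_\tau$ satisfies
$$\Lambda_\tau(P,Q)=\Lambda_{1-\tau}(Q,P)=\psi_\tau\big(D_\tau(P\|Q)\big),\qquad \psi_\tau(d)=\frac{e^{(\tau-1)d}-1}{\tau(\tau-1)},$$
with $\psi_1(d)=d$. The function $\psi$ is smooth, and $\partial_d\psi>0$.

### 2.2 Conversion Rules and RDP Classes

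A *profile* is any function $\rho:[1/2,\infty)\to[0,\infty]$. The class $\mathcal S_\rho$ consists of the pairs with $D_\tau(P\|Q)\le\rho(\tau)$ and $D_\tau(Q\|P)\le\rho(\tau)$ for all $\tau\ge1/2$. For such $\tau$ set $\lambda_\rho(\tau)=\lambda_\rho(1-\tau)=\psi_\tau(\rho(\tau))$. Then
$$\mathcal S_\rho=\{(P,Q):\Lambda_\tau(P,Q)\le\lambda_\rho(\tau)\text{ for all }\tau\in\mathbb R\}.$$
The optimal black-box conversion from $\rho$ to $I_\nu$ is
$$V_\nu(\rho)=\sup_{\mathcal S_\rho}I_\nu .$$

The *exact profile* of a mechanism is the supremum of $D_\tau$ over its output pairs on adjacent datasets, where adjacency is symmetric. A profile is *achievable* if it is the exact profile of some mechanism. In that case $\lambda_\rho(\tau)=\sup_{\mathcal S_\rho}\Lambda_\tau$ for every real $\tau$.

Call a pair *regular* if $\Lambda_\tau<\infty$ for every real $\tau$.

**Lemma 2.2 (Regular Pairs Suffice).** The supremum $V_\nu(\rho)$ is unchanged when restricted to regular pairs.

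*Proof.* With probability $\eta$, replace the output by a sample from $(P+Q)/2$. This post-processing stays in $\mathcal S_\rho$ and has likelihood ratio in $[\eta/2,2/\eta]$, so it is regular. As $\eta\to0$, its function $w$ converges pointwise to $w_{P,Q}$. Apply Fatou's lemma. ∎

### 2.3 Bernoulli Pairs

A *bit* is a pair $(\mathrm{Bern}(a),\mathrm{Bern}(b))$ with $0<b<a<1$, written $B=(a,b)$. Its likelihood ratios are
$$x=\frac ab>1,\qquad y=\frac{1-a}{1-b}<1,$$
and $D_\tau(B)\uparrow\log x$ as $\tau\to\infty$. Exchanging the two distributions and relabeling the outputs gives the *reversal* $\bar B=(1-b,1-a)$. Let $\mathcal B_\rho$ be the set of bits in $\mathcal S_\rho$. Empty suprema are zero.

Let $g_\rho(b)$ be the largest $a$ with $(\mathrm{Bern}(a),\mathrm{Bern}(b))\in\mathcal S_\rho$. Riess et al. (2026) show that $f_\rho=1-g_\rho$ is a symmetric trade-off function, equal to the pointwise infimum of the trade-off functions of the pairs in $\mathcal S_\rho$. A bit belongs to $\mathcal B_\rho$ exactly when $a\le g_\rho(b)$.

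For a bit,
$$w_B(t)=\big(a-bt-(1-t)_+\big)_+,\tag{1}$$
which is positive exactly on $(y,x)$. Differentiating under the integral gives
$$\nabla_{(a,b)}\Lambda_\tau(B)=Z_\tau\cdot(1,-m_\tau),\qquad Z_\tau=\int_y^xt^{\tau-2}dt,\qquad m_\tau=m_\tau(B)=\frac{Z_{\tau+1}}{Z_\tau}.\tag{2}$$
The number $m_\tau$ is a Stolarsky (1975) mean of $y$ and $x$. Its derivative in $\tau$ is the covariance of $t$ and $\log t$ under the density $t^{\tau-2}/Z_\tau$, which is positive. This density concentrates at an endpoint as $\tau\to\pm\infty$. Hence $\tau\mapsto m_\tau$ is an increasing bijection from $\mathbb R$ onto $(y,x)$. We set $m_{-\infty}=y$ and $m_{+\infty}=x$.

## 3 Optimality of Bernoulli Pairs at a Single Order

We first show that a bit with positive divergence is the worst case under one suitably chosen Rényi constraint.

**Proposition 3.1 (Single-Order Certificate).** Let $\nu$ be log-concave, and let $B$ be a bit with $N=\nu((y,x))>0$. Define $\sigma\in\mathbb R$ and $A>0$ by
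$$m_\sigma(B)=\frac1N\int_{(y,x)}t\,d\nu,\qquad A=\frac N{Z_\sigma}.\tag{3}$$
Then every pair $(P,Q)$ satisfies
$$I_\nu(P,Q)\le I_\nu(B)+A\big(\Lambda_\sigma(P,Q)-\Lambda_\sigma(B)\big).\tag{4}$$

*Proof.* Put $\kappa=\nu-At^{\sigma-2}dt$ and $h=w-w_B$. By (3), every affine function has $\kappa$-integral zero over $(y,x)$. On that interval $h(t)=E_t(P\|Q)-a+bt$ is convex, and outside it $h=w\ge0$. It therefore suffices to show
$$\kappa\le0\text{ outside }(y,x),\qquad\int_{(y,x)}h\,d\kappa\le0.\tag{5}$$

**Case 1: $\nu$ is a point mass.** The mass lies in $(y,x)$, which gives the first claim. The second is Jensen's inequality.

**Case 2: $\nu$ has a density $v$, and $\kappa$ vanishes on $(y,x)$.** The function $\log\big(v(t)/(At^{\sigma-2})\big)$ is concave in $\log t$ and vanishes on an interval. It is therefore nonpositive everywhere, and (5) follows.

**Case 3: $\nu$ has a density $v$, and $\kappa$ does not vanish on $(y,x)$.** By log-concavity, $J=\{t:v(t)>At^{\sigma-2}\}$ is an interval. Since $\kappa((y,x))=0$, the interval $J\cap(y,x)$ has endpoints $t_1<t_2$. If $t_1=y$, then $\int_{(y,x)}(t_2-t)\,d\kappa>0$, which is impossible. Similarly $t_2\ne x$. Thus $J\subset(y,x)$, which is the first claim.

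Let $\ell$ be the affine function that agrees with $h$ at $t_1$ and $t_2$. Then $h\le\ell$ on $(t_1,t_2)$, where $\kappa\ge0$. On the rest of $(y,x)$ we have $h\ge\ell$ and $\kappa\le0$. Hence $\int_{(y,x)}h\,d\kappa=\int_{(y,x)}(h-\ell)\,d\kappa\le0$. ∎

## 4 Tangency: Bernoulli Pairs under an Entire Profile

To pass from one order to all orders, we compare the curves $\tau\mapsto\Lambda_\tau$. Two regular pairs are *tangent at $\sigma$* if their curves have the same value and the same derivative there. The derivative is $\int w(t)\,t^{\sigma-2}\log t\,dt$.

**Lemma 4.1 (Comparison of Curves).**

1. If a bit $B$ is tangent to a regular pair $(P,Q)$ at $\sigma$, then $\Lambda_\tau(B)\le\Lambda_\tau(P,Q)$ for every real $\tau$.
2. Suppose distinct bits $B,B'$ have the same $\Lambda_\sigma$. Then $b\ne b'$. If $b<b'$, then $\Lambda_\tau(B)-\Lambda_\tau(B')$ has the sign of $\tau-\sigma$ and has positive derivative at $\sigma$.

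*Proof.* For part 1, the set $\{w_B>w\}$ equals $\{t:a-bt>E_t(P\|Q)\}$. By convexity it is an open subinterval of $(y,x)$. If it is empty, equality at $\sigma$ forces $w=w_B$. Otherwise call it $(t_1,t_2)$, and choose $c_0,c_1$ so that
$$k(t)=t^{\tau-\sigma}-c_0-c_1\log t$$
vanishes at both endpoints. Since $k$ is convex in $\log t$, we have $k\cdot(w-w_B)\ge0$. Tangency now gives
$$\Lambda_\tau(P,Q)-\Lambda_\tau(B)=\int k\,(w-w_B)\,t^{\sigma-2}dt\ge0 .$$

For part 2, $\Lambda_\sigma$ is strictly increasing in $a$ by (2), so $b\neq b'$. If $b<b'$, then $(a-bt)-(a'-b't)$ is increasing in $t$. The function $w_B-w_{B'}$ is nonzero and has integral zero against $t^{\sigma-2}$. By (1), it is therefore nonpositive before some $t_0>0$ and nonnegative after it. Integrate it against $(t^{\tau-\sigma}-t_0^{\tau-\sigma})\,t^{\sigma-2}$ and against $\log(t/t_0)\,t^{\sigma-2}$. ∎

**Lemma 4.2 (Existence of Tangent Bits).** Let $\sigma>0$. For a regular pair with $P\ne Q$, the value $d$ and derivative $d'$ of $\tau\mapsto D_\tau(P\|Q)$ at $\sigma$ satisfy
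$$d>0,\qquad d'>0,\qquad d+\sigma(\sigma-1)d'>0.\tag{6}$$
Conversely, each $(d,d')$ satisfying (6) arises from exactly one bit, which depends smoothly on $(\sigma,d,d')$.

The proof is in Appendix A. Applying the lemma to the reversed pair covers $\sigma\le0$. Thus every regular pair with $P\neq Q$ has a tangent bit at every real order. By Lemma 4.1, this bit lies in each class $\mathcal S_\rho$ that contains the pair. In general it is not a post-processing of the pair.

**Lemma 4.3 (Supporting Lines Determine Active Orders).** Let $B\in\mathcal B_\rho$ and $\sigma\in\mathbb R$. If $B$ maximizes $a'-m_\sigma(B)\,b'$ over $(a',b')\in\mathcal B_\rho$, then $B$ maximizes $\Lambda_\sigma$ over $\mathcal S_\rho$.

*Proof.* Otherwise Lemma 2.2 provides a regular pair $(P,Q)\in\mathcal S_\rho$ with larger $\Lambda_\sigma$. Run this pair with probability $\eta$, run $B$ otherwise, and reveal the choice. The resulting pair has $w=\eta w_{P,Q}+(1-\eta)w_B$, so it is regular and lies in $\mathcal S_\rho$.

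Its tangent bit $B_\eta=(a_\eta,b_\eta)$ at $\sigma$ lies in $\mathcal B_\rho$, depends smoothly on $\eta$, and equals $B$ at $\eta=0$. The derivative of $\Lambda_\sigma(B_\eta)$ at $\eta=0$ is positive. By (2), so is the derivative of $a_\eta-m_\sigma(B)\,b_\eta$. This contradicts the hypothesis. ∎

**Lemma 4.4 (Compactness).** Let $\rho$ be finite at every order. Then $\Gamma_\rho=\mathcal B_\rho\cup\{(a,a):0\le a\le1\}$ is compact. The function $\Lambda$ is continuous on $\mathbb R\times\Gamma_\rho$, and $I_\nu$ is continuous on $\Gamma_\rho$ for every log-concave $\nu$.

*Proof.* The Bernoulli pairs in $\mathcal S_\rho$ with $b\le a$ form a closed set, by Fatou's lemma. Finiteness of $D_2$ in both directions shows that this set is $\Gamma_\rho$. The function $w$ is continuous in $(a,b,t)$. For $|\tau|\le n$ and $R>1$,
$$\int_{t\notin[1/R,R]}w(t)\,t^{\tau-2}dt\le\frac{\lambda_\rho(n+1)+\lambda_\rho(-n-1)}R .$$
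This proves continuity of $\Lambda$. A log-concave density is bounded by some $At^{\tau-2}$, so the same tail estimate applies to $I_\nu$. Point masses are immediate. ∎

These lemmas combine to give the main result.

**Theorem 4.5 (Optimal Conversion to Log-Concave Divergences).** Let $\nu$ be log-concave.

1. For every profile $\rho$,
$$V_\nu(\rho)=\sup_{B\in\mathcal B_\rho}I_\nu(B).\tag{7}$$
2. If $\rho$ is finite and $V_\nu(\rho)>0$, a bit attains the supremum.
3. If, in addition, $\rho$ is achievable, there is one order $\tau^*\ge1/2$ such that $(\tau^*,\rho(\tau^*))$-RDP alone implies $I_\nu\le V_\nu(\rho)$.

*Proof.* Let $M$ be the right side of (7). We assume in Steps 1–3 that $\rho$ is finite.

**Step 1: Selecting the Witness and the Order.** Suppose $M>0$. By Lemma 4.4, some bit $B=(a,b)$ attains $M$. Define $N$ and $\sigma$ as in Proposition 3.1. Every bit $B'$ satisfies $w_{B'}\ge0$ and $w_{B'}(t)\ge a'-b't-(1-t)_+$. Using the second bound on $(y,x)$ and the first elsewhere gives
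$$I_\nu(B')\ge I_\nu(B)+N\big[(a'-a)-m_\sigma(B)(b'-b)\big].$$
So $B$ maximizes $a'-m_\sigma(B)\,b'$ over $\mathcal B_\rho$. By Lemma 4.3, it maximizes $\Lambda_\sigma$ over $\mathcal S_\rho$.

**Step 2: Applying the Certificate.** Inequality (4) now gives $I_\nu\le I_\nu(B)$ on all of $\mathcal S_\rho$. If $\rho$ is achievable, then $\Lambda_\sigma(B)=\lambda_\rho(\sigma)$. In that case (4) needs only the constraint of order $\tau^*=\max(\sigma,1-\sigma)$.

**Step 3: The Case $M=0$.** Let $(P,Q)\in\mathcal S_\rho$ and suppose $w(t)>0$. The test $\{p>tq\}$ produces a bit $B\in\mathcal B_\rho$ with $w_B(t)=w(t)$. Since $I_\nu(B)=0$, the point $t$ lies outside the support of $\nu$. Hence $I_\nu(P,Q)=0$.

**Step 4: Arbitrary Profiles.** Given a regular pair in $\mathcal S_\rho$, let $\rho_0(\tau)$ be the larger of its two Rényi divergences. Then $\rho_0$ is finite and $\rho_0\le\rho$. The finite case gives $I_\nu(P,Q)\le\sup_{\mathcal B_{\rho_0}}I_\nu\le M$. Lemma 2.2 completes the proof. ∎

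Since $I_\nu(B)$ is nondecreasing in $a$, evaluating (7) is a one-dimensional search along the curve $f_\rho$. For point masses, (7) is the theorem of Riess et al. in its $(\varepsilon,\delta)$ form.

**Proposition 4.6 (Necessity of Log-Concavity).** Suppose $\nu$ has a density $v$ such that $\log v(e^u)$ is finite and strictly convex near $u=0$. Then (7) fails for some finite achievable profile. Consequently, a weight with a positive $C^2$ density satisfies (7) for all profiles and all dilations if and only if it is log-concave.

*Proof.* Take $r>0$ with $[-r,r]$ inside the interval of strict convexity. Let $(P,Q)$ come from symmetric $r$-DP Randomized Response whose output is erased with probability $1/2$. Let $\rho\le r$ be its exact profile. By symmetry, $\lambda_\rho(\tau)=\Lambda_\tau(P,Q)$ for all real $\tau$.

Let $B\in\mathcal B_\rho$. Letting the order tend to infinity shows that $w_B$, like $w$, vanishes outside $[e^{-r},e^r]$. Also $w_B\ne w$, because $p/q$ takes three values. So if $w_B\le w$, then $I_\nu(B)<I_\nu(P,Q)$.

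Otherwise $\{w_B>w\}$ is an interval $(t_1,t_2)$. Choose $At^{\sigma-2}$ to agree with $v$ at its endpoints. Strict log-convexity makes $(v-At^{\sigma-2})(w-w_B)$ nonnegative everywhere and positive on $(t_1,t_2)$. Therefore
$$I_\nu(P,Q)-I_\nu(B)>A\big(\Lambda_\sigma(P,Q)-\Lambda_\sigma(B)\big)\ge0 .$$
The common compact support makes $I_\nu$ continuous on the compact set $\Gamma_\rho$, so the supremum over bits is also strictly smaller.

Finally, dilations preserve log-concavity. A positive $C^2$ density that is not log-concave is strictly log-convex on some interval, and a dilation moves that interval over $t=1$. ∎

### 4.1 Gaussian Composition and Subsampling

For $\mu>0$ and real $\varepsilon$, let
$$\delta_\mu(\varepsilon)=\Phi\Big(\frac\mu2-\frac\varepsilon\mu\Big)-e^\varepsilon\,\Phi\Big(-\frac\mu2-\frac\varepsilon\mu\Big).$$
This is $E_{e^\varepsilon}(N(\mu,1)\|N(0,1))$. A mechanism is $\mu$-GDP exactly when its adjacent output pairs satisfy $E_{e^\varepsilon}\le\delta_\mu(\varepsilon)$ for every $\varepsilon$ (Dong et al., 2022).

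**Corollary 4.7 (RDP Followed by GDP).** Let $\rho\not\equiv0$ be finite and achievable. Run a mechanism satisfying $\rho$, followed by an adaptively chosen $\mu$-GDP mechanism. The smallest $\delta$ for which every such composition is $(\varepsilon,\delta)$-DP is
$$\max_{B\in\mathcal B_\rho}\Big[a\,\delta_\mu(\varepsilon-\log x)+(1-a)\,\delta_\mu(\varepsilon-\log y)\Big].\tag{8}$$
This is strictly smaller than the $\delta$ given by optimally converting the profile $\rho(\tau)+\mu^2\tau/2$. It is also strictly smaller than the $\delta$ given by composing $f_\rho$-DP with $\mu$-GDP, unless $\rho$ is the profile of symmetric Randomized Response.

*Proof.* **Step 1: The Formula.** Conditioning on the first output bounds $E_{e^\varepsilon}$ of the composition by that of the pair $(P\otimes N(\mu,1),\,Q\otimes N(0,1))$. A Gaussian second step gives equality. For a bit, this conditioning yields the bracket in (8).

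Conditioning on the Gaussian output instead writes the same quantity as
$$\int E_t(P\|Q)\,d\nu(t)=\delta_\mu(\varepsilon)+I_\nu(P,Q),$$
where $\log t\sim N(\varepsilon-\mu^2/2,\mu^2)$ under $\nu$. This weight is log-concave, so Theorem 4.5 gives (8). Let $B$ be a maximizer.

**Step 2: Adding First.** Take the product of $B$ with the Gaussian pair. Its likelihood-ratio test at threshold $e^\varepsilon$ gives a bit $B'$ for which $a'-e^\varepsilon b'$ equals (8). The function $w_{B'}$ lies below that of the product and differs from it. So $B'$ has strictly smaller $\Lambda_\tau$ than the product at every order.

Bits near $B'$ have bounded Rényi divergences in both directions, while those of the product tend to infinity with the order. By continuity on the remaining compact set of orders, we can increase $a'$ slightly and still satisfy the summed profile.

**Step 3: Converting First.** Composition in $f$-DP gives $\delta_\mu(\varepsilon)+\int\sup_{B'\in\mathcal B_\rho}w_{B'}\,d\nu$. Equality with (8) forces $w_B\ge w_{B'}$ for every $B'\in\mathcal B_\rho$. Taking $B'=\bar B$ gives $xy=1$, so $B$ is symmetric Randomized Response. By (7) for the weights $t^{\tau-2}$, its profile is $\rho$. ∎

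**Remark 4.8 (Size of the Improvement).** Take $\rho(\tau)=\tau/2$, $\mu=1$ and $\varepsilon=0$, so that $\delta$ is the attacker's advantage. By symmetry, the tangent bit of the Gaussian pair at order $1/2$ is $r$-DP Randomized Response with $\cosh(r/2)=e^{1/8}$. For this bit (3) gives $\sigma=1/2$, so it maximizes (8), with value about $0.536$. Adding and converting gives $\sqrt{1-e^{-1/2}}\approx0.627$. Two actual Gaussian mechanisms have advantage about $0.520$.

**Remark 4.9 (The Order of the Steps Matters).** If the Gaussian step comes first, the bit can be chosen after $t$ is known, and the larger bound in Step 3 is then optimal. Cesar and Rogers (2021) observed a dependence on order for bounded-range mechanisms.

**Corollary 4.10 (Optimal Subsampling up to Order Two).** Apply Poisson subsampling at rate $s\in(0,1)$ to a mechanism satisfying $\rho$ under add/remove adjacency. For $1/2\le\tau\le2$, the optimal black-box RDP bound is
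$$\sup_{(a,b)\in\mathcal B_\rho}\max\{D_\tau(B_s),D_\tau(\bar B_s)\},\qquad B_s=\big(sa+(1-s)b,\ b\big).$$

*Proof.* The two output laws are $P_s=sP+(1-s)Q$ and $Q$. Here $(P,Q)$ is a mixture of adjacent output pairs, so it lies in $\mathcal S_\rho$. Every bit in $\mathcal B_\rho$ arises in this way from the empty dataset and a single record.

We have $w_{P_s,Q}(1-s+st)=s\,w_{P,Q}(t)$, and $w_{P_s,Q}$ vanishes below $1-s$. So $\Lambda_\sigma(P_s,Q)=I_\nu(P,Q)$ for the density $s^2(1-s+st)^{\sigma-2}$. This is log-concave for $\sigma\le2$. Apply (7) with $\sigma=\tau$ and with $\sigma=1-\tau$. ∎

For $\tau>2$ this density is strictly log-convex. By Proposition 4.6, bits then fail to maximize $D_\tau(P_s\|Q)$ for some profile. The corollary complements the integer-order bounds of Zhu and Wang (2019).

## 5 Exactness: Inverting the Conversion to $f$-DP

We now apply Theorem 4.5 to the Rényi divergences themselves.

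**Theorem 5.1 (Inversion and One-Bit Realization).** A profile $\rho$ is achievable if and only if, for every $\tau\ge1/2$,
$$\rho(\tau)=\sup\big\{D_\tau(\mathrm{Bern}(a)\|\mathrm{Bern}(b)):0<b<a<1,\ a\le1-f_\rho(b)\big\}.\tag{9}$$
In that case, some mechanism with one output bit has exact profile $\rho$ and optimal $f$-DP guarantee $f_\rho$. In particular, $\rho\mapsto f_\rho$ is injective on achievable profiles.

*Proof.* If $\rho$ is achievable, (9) is (7) for the weight $t^{\tau-2}$.

Conversely, assume (9). If $\mathcal B_\rho$ is empty, use a constant mechanism. Otherwise consider all $(a,b)\in[0,1]^2$ whose Bernoulli pair lies in $\mathcal S_\rho$. This set is convex, is symmetric about the diagonal, and contains the diagonal and a point off it. It therefore contains a neighborhood of $(z,z)$ for each $z\in(0,1)$. So any two numbers in $(0,1)$ are joined by a finite chain whose consecutive pairs lie in the set.

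Concatenate such chains into a sequence $z_0,z_1,\dots$ whose consecutive pairs include a countable dense subset of $\mathcal B_\rho$. On a finite binary dataset containing $n$ ones, output a sample from $\mathrm{Bern}(z_n)$. This mechanism satisfies $\rho$. Divergences and trade-off functions depend continuously on a bit. Hence its exact profile is the right side of (9), and its optimal trade-off function is $f_\rho$. ∎

### 5.1 The Achievable Profiles

For smooth profiles, the global condition (9) reduces to a differential inequality.

**Theorem 5.2 (Differential Characterization).** Let $\rho:[1/2,\infty)\to(0,\infty)$ be $C^2$, and let $K(\tau)=(\tau-1)\rho(\tau)$. Then $\rho$ is achievable if and only if the following three conditions hold.

1. At every order, $\rho'>0$ and $\rho+\tau(\tau-1)\rho'>0$.
2. At every order, the bit $B_\tau$ that Lemma 4.2 assigns to $(\tau,\rho(\tau),\rho'(\tau))$ satisfies
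$$(\tau-1)\Big(K''(\tau)-\omega(1-\omega)\log^2\frac xy\Big)\ge0,\qquad\omega=\frac{bx^\tau}{bx^\tau+(1-b)y^\tau}.$$
3. $\rho'(1/2)\ge2\rho(1/2)$.

*Proof.* Write $\lambda=\lambda_\rho$, with derivatives at $1/2$ taken from the right. Direct differentiation shows that condition 3 says $\lambda'(1/2)\ge0$.

For a fixed bit $B$, the second derivative of $(\tau-1)D_\tau(B)$ is $\omega(1-\omega)\log^2(x/y)$. By tangency, the left side in condition 2 is thus $(\tau-1)^2\big(\rho''(\tau)-\partial_\tau^2D_\tau(B)\big)$ at $B=B_\tau$. Given condition 1, and using continuity at order $1$, condition 2 is equivalent to
$$\lambda''(\sigma)\ge\partial_\tau^2\Lambda_\tau(B_\sigma)\big|_{\tau=\sigma}\quad\text{for all }\sigma\ge1/2.\tag{10}$$

**Step 1: Necessity.** For each $\sigma>1/2$, Theorem 4.5 gives a bit in $\mathcal B_\rho$ whose curve touches $\lambda$ from below at $\sigma$. This bit is $B_\sigma$, and condition 1 and (10) follow at $\sigma$.

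Let $\sigma\downarrow1/2$. By Lemma 4.4, a subsequence of $B_\sigma$ converges to a point of $\Gamma_\rho$ with $\Lambda_{1/2}=\lambda(1/2)>0$. This point is a bit, so condition 1 and (10) also hold at $1/2$. Its reversal lies in $\mathcal B_\rho$ and meets $\lambda$ at $1/2$ with slope $-\lambda'(1/2)$. Hence $-\lambda'(1/2)\le\lambda'(1/2)$, which is condition 3.

**Step 2: Sufficiency.** The path $B_\sigma=(a_\sigma,b_\sigma)$ is $C^1$. Differentiate the identity $\Lambda_\sigma(B_\sigma)=\lambda(\sigma)$ in $\sigma$. Tangency and (2) give $\dot a=m_\sigma\dot b$. Thus, with $Z$ and $m$ evaluated at $B_\sigma$,
$$\partial_\sigma\Lambda_\tau(B_\sigma)=-\dot b\,Z_\tau\,(m_\tau-m_\sigma).\tag{11}$$
Differentiating the identity $\partial_\tau\Lambda_\tau(B_\sigma)|_{\tau=\sigma}=\lambda'(\sigma)$ gives
$$-\dot b\,Z_\sigma\,\partial_\tau m_\tau\big|_{\tau=\sigma}=\lambda''(\sigma)-\partial_\tau^2\Lambda_\tau(B_\sigma)\big|_{\tau=\sigma}.$$
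So (10) implies $\dot b\le0$. By (11), $\Lambda_\tau(B_\sigma)$ is nondecreasing in $\sigma$ for $\sigma<\tau$ and nonincreasing for $\sigma>\tau$. For $\tau\ge1/2$ this gives $\Lambda_\tau(B_\sigma)\le\Lambda_\tau(B_\tau)=\lambda(\tau)$.

The curves of $B_{1/2}$ and $\bar B_{1/2}$ agree at $1/2$. By condition 3, the slope of the first is at least that of the second. For $\tau<1/2$, part 2 of Lemma 4.1 therefore gives
$$\Lambda_\tau(B_\sigma)\le\Lambda_\tau(B_{1/2})\le\Lambda_\tau(\bar B_{1/2})=\Lambda_{1-\tau}(B_{1/2})\le\lambda(\tau).$$
Every $B_\sigma$ thus lies in $\mathcal B_\rho$, and (9) holds. ∎

**Remark 5.3 (Geometric Interpretation).** Bernoulli curves play the role of straight lines, and achievable profiles are their upper envelopes. The conversion then acts like a Legendre transform: $f_\rho(b_\tau)=1-a_\tau$, with no maximization over orders.

Ordinary convexity of $K$ is a different condition. The profile $\rho(\tau)=1+\tau$ has strictly convex $K$ but violates condition 3. By Step 1, a nonzero finite achievable profile cannot have $K$ affine on any interval of orders above one. In the other direction, if an exact profile switches between two Bernoulli curves at an order in $(1/2,1)$, then $K$ has a concave corner there.

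### 5.2 The Range of the Conversion

Let $f$ be a symmetric trade-off function other than $1-\alpha$, and put $g=1-f$. Let $U$ be the set of $b\in(0,1)$ where $g(b)<1$ and $g$ is differentiable. Whenever $0<b<1$ and $g(b)<1$, the pair $B(b)=(g(b),b)$ is a bit. For $b\in U$, concavity gives $y\le g'(b)\le x$. Define the *local order* $\theta(b)\in[-\infty,\infty]$ by
$$m_{\theta(b)}\big(B(b)\big)=g'(b).$$

**Theorem 5.4 (Trade-off Functions Obtained from RDP).** We have $f=f_\rho$ for some profile $\rho$ if and only if $\theta$ is nonincreasing on $U$.

*Proof.* **Step 1: Necessity.** Suppose $b_0<b_1$ lie in $U$ and $\theta(b_0)<\theta(b_1)$. If $\theta(b_1)=+\infty$, then $g$ is linear through the origin on $[0,b_1]$, which forces $\theta(b_0)=+\infty$. Similarly, $\theta(b_0)=-\infty$ forces $\theta(b_1)=-\infty$. So both orders are finite.

By Lemma 4.3, $B(b_i)$ maximizes $\Lambda_{\theta(b_i)}$ over $\mathcal S_\rho$. Hence $\Lambda_\tau(B(b_0))-\Lambda_\tau(B(b_1))$ is nonnegative at $\tau=\theta(b_0)$ and nonpositive at the larger order $\theta(b_1)$. It vanishes somewhere between them, and these signs contradict part 2 of Lemma 4.1.

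**Step 2: Sufficiency.** Let $\rho(\tau)$ be the supremum of $D_\tau$ over bits with $a\le g(b)$. These bits are closed under reversal because $f$ is symmetric. So $\lambda_\rho(\tau)$ is their supremum of $\Lambda_\tau$ at every real order, and $g_\rho\ge g$.

Fix $b_0\in U$, and first suppose $\sigma=\theta(b_0)$ is finite. The function $b\mapsto\Lambda_\sigma(B(b))$ is locally Lipschitz. By (2), its derivative on $U$ is $Z_\sigma(m_{\theta(b)}-m_\sigma)$. Since $\theta$ is nonincreasing, the function is largest at $b_0$. Every bit under $g$ can be moved onto the graph by increasing $a$ and decreasing $b$, and both moves increase $\Lambda_\sigma$. Hence $\lambda_\rho(\sigma)=\Lambda_\sigma(B(b_0))$, which excludes every bit $(a,b_0)$ with $a>g(b_0)$.

If $\theta(b_0)=+\infty$, then $g(b)\le x_0b$ for all $b$, where $x_0=g(b_0)/b_0$. So $\rho\le\log x_0$, and large orders exclude the same bits. The case $\theta(b_0)=-\infty$ follows by reversal.

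Thus $g_\rho=g$ on the dense set $U\cup\{g=1\}$, and everywhere by continuity. ∎

**Corollary 5.5 (Exact Recovery for Bounded-Range Mechanisms).** Let $\rho$ be the worst-case profile of the mechanisms whose privacy loss, for each adjacent pair, lies in an interval of length $r>0$. Then
$$f_\rho(\alpha)=\frac{1-\alpha}{1+(e^r-1)\alpha}.$$

*Proof.* Let $f$ be the right side. Along $g=1-f$ we have $x/y=e^r$ and $g'=xy$. The mean $m_\theta$ is homogeneous in $(y,x)$. So $\theta(b)$ is the order at which the mean of $1$ and $e^r$ equals $x$. Since $x$ decreases in $b$, so does $\theta$.

By Step 2 above, $f$ is the conversion of the worst-case profile of the bits under $g$, which are those with $x/y\le e^r$. By convexity, a pair with likelihood ratio in $[y,x]$ has $w\le w_B$ for the bit $B$ with these ratios. So that profile is $\rho$. ∎

This logistic curve is the optimal $f$-DP guarantee for the bounded-range class, which contains the exponential mechanism. Converting through zero-concentrated DP is lossy for this class (Chen et al., 2026), even with the sharp constant of Harrison and Manurangsi (2025). Converting through the full RDP profile loses nothing.

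## 6 Conclusion

We have shown that Bernoulli mechanisms are the worst case under an RDP profile for every divergence with a log-concave weight. The curve $f_\rho$ therefore determines the optimal conversion to all these divergences by a one-dimensional search. It also determines an achievable profile completely. Apart from perfect privacy, the conversion is a bijection from achievable profiles onto the symmetric trade-off functions with nonincreasing local order.

Two questions remain. Our equivalence between Bernoulli optimality and log-concavity assumes a positive $C^2$ density, and we have not proved necessity for arbitrary weights. We also have not identified the extremal mechanisms when log-concavity fails, as it does for subsampling at orders above two.

## Impact Statement

These results tighten the guarantees that can be reported for existing mechanisms. The bound (8) requires that the RDP step not depend on the output of the GDP step.

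## A Construction of the Tangent Bit

We prove Lemma 4.2. For a regular pair, write $H(\tau)=\int p^\tau q^{1-\tau}$ and $K=\log H$. For a bit, $H(\tau)=bx^\tau+(1-b)y^\tau$.

**Step 1: The Inequalities.** If $P\ne Q$, then $K(0)=K(1)=0$, $K''>0$ and $d>0$. The identity
$$D_\tau=\int_0^1K'\big(1+u(\tau-1)\big)\,du\tag{12}$$
gives $d'>0$. Moreover, $d+\sigma(\sigma-1)d'=\sigma K'(\sigma)-K(\sigma)$, which is positive by strict convexity.

**Step 2: The Level Curve.** Fix $\sigma,d>0$. As $a$ goes from $b$ to $1$, the divergence $D_\sigma$ increases strictly from $0$ to $\log(1/b)$. So the bits with $D_\sigma=d$ form a continuous curve indexed by $b\in(0,e^{-d})$. We follow the slope $d'$ along this curve.

As $b\uparrow e^{-d}$, we have $a\to1$. Then $K(\tau)\to(\tau-1)d$, together with its derivatives, locally uniformly on $\tau>0$. By (12), $d'\to0$.

As $b\downarrow0$, we have $x\to\infty$, since a bounded $x$ would force $D_\sigma\to0$. There are three cases.

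- **Case $\sigma>1$.** The value $H(\sigma)>1$ is fixed, and $bx^\sigma\ge H(\sigma)-1$. So $H'(\sigma)\ge(H(\sigma)-1)\log x-1\to\infty$, and $d'\to\infty$.
- **Case $\sigma=1$.** We have $a\log x\ge d$. So $2d'=K''(1)\ge d\log x-d^2\to\infty$.
- **Case $\sigma<1$.** Since $x\le1/b$, both $bx^\sigma$ and $bx^\sigma\log x$ tend to zero. Hence $y^\sigma\to H(\sigma)$ and $\sigma K'(\sigma)-K(\sigma)\to0$. That is, $d'\to d/(\sigma(1-\sigma))$.

In each case the intermediate value theorem yields every slope allowed by (6).

**Step 3: Uniqueness and Smoothness.** Part 2 of Lemma 4.1 gives uniqueness. By (2), the map $(a,b)\mapsto(\Lambda_\tau,\partial_\tau\Lambda_\tau)$ has Jacobian determinant $-Z_\tau^2\,\partial_\tau m_\tau\ne0$. The implicit function theorem gives smooth dependence on $(\sigma,d,d')$. ∎
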